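# Limits of Online Learning with a Lempel-Ziv Code-Length Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Hurwitz, Raff and Nicholas prove a mistake bound for their MDL-PA algorithm over explicit distributions, but leave its Lempel-Ziv version without a guarantee. We ask what any learner can guarantee when two unknown dictionaries of length $m$ separate a stream with a fixed *code-length margin* of $\epsilon$ per symbol. Code length is measured by Ziv-Merhav phrase counting, and the substring entropy of the stream is at most a fraction $h\le 1/2$ of the maximum. We give a polynomial-time learner with $\tilde O(m^{h/(2\epsilon)+1/2})$ mistakes. If random noisy $k$-LIN is hard below its spectral threshold, no polynomial-time learner achieves an exponent below $h/(2\epsilon)$, although $O(m)$ mistakes suffice with unlimited time. Unconditionally, the best exponent for the squared hinge loss of Euclidean Passive-Aggressive learning, over all unit-norm feature maps, is exactly $h/\epsilon$.

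## 1 Introduction

A margin bound says that data separated well by a simple model can be learned with few mistakes. Hurwitz, Raff and Nicholas [12] bring this idea to compression-based classification. Their algorithm, MDL-PA, keeps one model per class and updates when the true class fails to win by a code-length margin $\rho$.

For explicit distributions they bound the mistakes by $\Phi_1/(\delta\rho)$, where $\Phi_1$ is a KL divergence from reference models to the priors. The references must give every instance probability at least $\delta$, so $1/\delta$ is at least the number of distinct instances in a class. Their experiments use Lempel-Ziv dictionaries, and they note that the analysis does not automatically cover this case.

The analogous guarantee for dictionaries would be polynomial in the size of the reference dictionaries and in the inverse margin. This leads to our question: *how few mistakes can an efficient learner make on a stream that two dictionaries separate with a margin?* We study it for two classes under the phrase-count code length of [18], with dictionary length $m\to\infty$, fixed margin $\epsilon$ per symbol, and fixed normalized substring entropy $h$.

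We make three contributions. **(1)** We give polynomial-time learners whose mistake bounds do not depend on the number or length of the instances. A Euclidean update achieves $\tilde O(m^{h/\epsilon})$ (Theorem 1), and a matrix update in KL geometry achieves $\tilde O(m^{h/(2\epsilon)+1/2})$ (Theorem 2). **(2)** We construct dictionaries whose code lengths compute hidden modular sums (Lemma 3). For $h\le1/2$, they show that no unit-norm feature map improves the exponent $h/\epsilon$ in the Passive-Aggressive loss bound (Theorem 3). **(3)** For $h\le 1/2$, and assuming the hardness of random noisy $k$-LIN, we show that every polynomial-time learner needs exponent at least $h/(2\epsilon)$ (Theorem 4). Under these conditions the optimal exponent is determined to within an additive $1/2$, and no efficient repair of MDL-PA has a bound polynomial in $m$ and $1/\epsilon$ (Corollary 1).

We review earlier work in §2, set up the problem and the Euclidean learner in §3, give the matrix learner in §4, present the lower bounds in §5, and conclude in §6.

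## 2 Background and related work

**Compression-based classification** Ziv and Merhav [18] compare strings by parsing one into substrings of the other and charging one pointer per phrase. This is a standard idealization of compression with a preset dictionary. Sculley and Brodley [15] relate compressors to implicit substring features, and our Lemma 1 is a quantitative statement in that spirit. For streams separated by unknown dictionaries, the only earlier guarantees we know are generic: memorization, and the Halving algorithm [14], which enumerates all dictionary pairs.

**Passive-Aggressive and matrix updates** For unit-norm features $\phi$, the Passive-Aggressive (PA) algorithm starts at $\mathbf w_1=0$. It suffers hinge loss $H_t=\max\{0,1-y_t\langle \mathbf w_t,\phi(x_t)\rangle\}$ and sets $\mathbf w_{t+1}=\mathbf w_t+H_ty_t\phi(x_t)$. If some $\mathbf w^*$ has zero loss on the stream, then
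$$\#\text{mistakes}\le\sum_t H_t^2\le\|\mathbf w^*\|^2 \tag{1}$$
by [6, Theorem 2]. Our second learner adapts the matrix exponentiated gradient update [17], as used for online matrix prediction in [10, 11]. The new ingredient is a factorization of Lempel-Ziv code lengths that makes this method applicable.

**Lower bounds for efficient learners** Pairing a matrix algorithm with hardness from random constraint satisfaction follows work on sparse halfspaces [8] and tensor completion [4]. Closest in spirit is Sharan et al. [16], who show that short windows suffice for predicting hidden Markov sources and give conditional lower bounds for that problem. Packing many noisy equations into one example appears in [7], and orthogonality arguments against kernels are standard (see [13]). Our task is to realize such hard problems with two dictionaries, with an arbitrarily small loss in the exponent.

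## 3 Learning with a dictionary margin

Fix an alphabet $\Sigma\supseteq\{0,1\}$ of size $\sigma$. For a dictionary $D\in\Sigma^m$, a *phrase* is a substring of $D$ or a single symbol. Let $z_D(x)$ be the least number of phrases whose concatenation is $x$. A pointer into $D$ takes $\lambda=\log_\sigma m$ symbols, and the code length is $L_D(x)=\lambda z_D(x)$. For class dictionaries $D^+$ and $D^-$, write
$$F(x)=z_{D^-}(x)-z_{D^+}(x).$$

**Definition 1.** A sequence of nonempty strings $x_t$ with labels $y_t\in\{\pm1\}$ is an *$(m,\epsilon,h)$-stream* if both conditions below hold.

- *Margin.* Some $D^+,D^-\in\Sigma^m$ satisfy $y_t\big(L_{D^-}(x_t)-L_{D^+}(x_t)\big)\ge\epsilon|x_t|$ for all $t$.
- *Entropy.* For every integer $\ell\ge\lambda/(2\epsilon)$, the instances together have at most $2\sigma^{h\ell}$ distinct substrings of length at most $\ell$.

The entropy condition is vacuous at $h=1$. The range $h\le1/2$ describes data whose long substrings can be indexed in half their raw length.

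Throughout, $\epsilon,h\in(0,1]$ are fixed rational constants, the learner knows $(m,\epsilon,h)$, and $\tilde O$ hides powers of $\log m$. A learner is *polynomial-time* if each round takes time polynomial in $m$ and the total input so far. The degree may depend on the fixed constants.

The margin amounts to one phrase per $\lambda/\epsilon$ symbols, and cutting a string costs at most one phrase. Slightly longer blocks therefore preserve the label. Set
$$b=2\lceil\lambda/(2\epsilon)\rceil+2,\qquad\text{so that}\qquad \sigma^{hb}\le\sigma^4m^{h/\epsilon}.$$
Cut each instance $x$ into $B=\lceil|x|/b\rceil$ consecutive blocks $v_1,\dots,v_B$, all but the last of length $b$.

**Lemma 1** (Block margin)**.** *Every example $(x,y)$ of an $(m,\epsilon,h)$-stream satisfies $y\sum_{j}F(v_j)\ge B/b$.*

**Theorem 1** (Euclidean upper bound)**.** *Let $\phi(x)$ be the vector of block counts, scaled to unit norm. On every $(m,\epsilon,h)$-stream, PA has cumulative squared hinge loss, and hence number of mistakes, at most $2b^4\sigma^{hb}=\tilde O(m^{h/\epsilon})$.*

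Proofs in Appendix A.1.

### 3.1 Comparison of learners

There are $\sigma^{2m}$ dictionary pairs, so Halving makes at most $2m\log_2\sigma$ mistakes. Table 1 compares this with our results. Under Assumption 1, efficient learners provably fall behind Halving once $\epsilon<h/2$.

Table 1: Exponent of $m$ in the worst case over $(m,\epsilon,h)$-streams, for $h\le1/2$.

| Learner | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Unlimited time | mistakes | $1$ | not studied |
| PA, best unit-norm features | squared hinge loss | $h/\epsilon$ | $h/\epsilon$, unconditional |
| Polynomial time | mistakes | $h/(2\epsilon)+1/2$ | $h/(2\epsilon)$, under Assumption 1 |

## 4 A matrix update in KL geometry

Theorem 1 learns a separate weight for every block. This is wasteful, because the two halves of a block interact only through the phrase that crosses the middle.

Write each block as $v=v'v''$ with $|v'|=\min\{|v|,b/2\}$. The entropy condition allows at most $d=\lceil2\sigma^{hb/2}\rceil$ distinct halves. In order of appearance, give first halves indices in $\{1,\dots,d\}$ and second halves indices in $\{d+1,\dots,2d\}$. We identify halves with their indices. Let
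$$\Gamma=b\lceil m^{1/4}\rceil,\qquad\gamma=\frac1{6b\Gamma}.$$

**Lemma 2** (Reference matrix)**.** *For any $D^+,D^-\in\Sigma^m$ there is a positive semidefinite $2d\times2d$ matrix $R$, with diagonal entries at most $1$, such that $R_{v'v''}=F(v'v'')/(6\Gamma)$ for all indexed halves $v',v''$.*

Proof in Appendix A.2.

With $E_{ij}$ denoting matrix units, represent an instance by
$$X(x)=\frac1{2B}\sum_{j=1}^B\big(E_{v_j'v_j''}+E_{v_j''v_j'}\big).$$
Lemmas 1 and 2 give $y\operatorname{tr}(RX(x))\ge\gamma$ on the stream. Algorithm 1 approaches $R$ in matrix relative entropy, which plays the role of the KL potential in [12].

**Algorithm 1** Matrix learner on half-blocks

> Initialize $S\leftarrow0$. Let $\widehat W$ always denote $\exp(S)$, computed to entrywise error $\gamma/4$.
> **for** each example $(x_t,y_t)$ **do**
> &emsp;**while** some $\widehat W_{ii}>2$ **do** $S\leftarrow S-E_{ii}/4$ &emsp;▷ Shrink
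> &emsp;$\hat y_t\leftarrow\operatorname{sign}\operatorname{tr}(\widehat WX(x_t))$ &emsp;▷ Predict
> &emsp;**if** $\hat y_t\ne y_t$ **then** $S\leftarrow S+(\gamma/3)\,y_tX(x_t)$

**Theorem 2** (Matrix upper bound)**.** *On every $(m,\epsilon,h)$-stream, Algorithm 1 runs in polynomial time and makes $O(m^{h/(2\epsilon)+1/2}\log^5m)$ mistakes.*

Proof in Appendix A.3.

## 5 Lower bounds

Our dictionaries place hidden marks on a string and force one phrase boundary for every $q$ marks. The phrase count then depends on the number of marks modulo $q$, which no short window reveals.

Call $(\kappa,\theta,q,k)$ *admissible* if $\kappa,\theta>0$ are rational, $q$ is prime, $k\ge3$ is an integer with $k\equiv1\pmod q$, and
$$\theta<1-\frac1q,\qquad\kappa<k,\qquad\frac\kappa\theta+\frac{4\kappa}k<\frac h\epsilon. \tag{2}$$
Every positive rational $\kappa<h/\epsilon$ belongs to an admissible tuple: take $\theta$ near $1$, then $q$ large, then $k$ large. For such a tuple set
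$$N=\lfloor m^{\kappa/k}\rfloor,\qquad r=\lceil\log_2m\rceil^2,\qquad K=\frac{k(q-1)+1}q,\qquad\mathcal V=[N]\times\mathbb Z_q\times\mathbb Z_q.$$
We call elements of $\mathcal V$ *words*. An instance will encode an array $\boldsymbol\omega=(\omega_{ji})\in\mathcal V^{r\times k}$.

**Lemma 3** (Dictionaries compute modular sums)**.** *Let $h\le1/2$, fix an admissible tuple, and let $m$ be large. There is a polynomial-time encoding $\boldsymbol\omega\mapsto x(\boldsymbol\omega)\in\Sigma^n$, with $n=(\theta+o(1))r\lambda/\epsilon$, such that:*

*(i) The set of all encodings satisfies the entropy condition.*

*(ii) For any tables $g_{ji}:\mathcal V\to\{0,\dots,q-1\}$ there are $D^+,D^-\in\Sigma^m$ such that, for all $\boldsymbol\omega$,*
$$F(x(\boldsymbol\omega))=\sum_{j=1}^r\big(2\lfloor G_j/q\rfloor-K+1\big),\qquad G_j=\sum_{i=1}^kg_{ji}(\omega_{ji}).$$

Proof in Appendix A.4. Each word is written twice, which is the reason for the restriction $h\le1/2$.

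Assign the residue $\tau_{+1}=0$ to the positive class and $\tau_{-1}=q-1$ to the negative class.

**Lemma 4** (Residues give a margin)**.** *In Lemma 3, fix the tables, a label $y$, and a constant $\eta\ge0$ with $1-1/q-2\eta>\theta$. Suppose that the rows of $\boldsymbol\omega$ are independent, each $g_{ji}(\omega_{ji})$ is uniform, and each $G_j\equiv\tau_y\pmod q$ with probability at least $1-\eta$. Then $(x(\boldsymbol\omega),y)$ satisfies the margin condition with probability $1-e^{-\Omega(r)}$.*

Proof in Appendix A.5. For large $q$, each row contributes almost a full phrase of margin, matching the cost of a cut in Lemma 1.

**Theorem 3** (No feature map improves the Euclidean exponent)**.** *Let $h\le1/2$ and $0<\kappa<h/\epsilon$. For all large $m$ and every map $\phi$ from strings to unit vectors of a Hilbert space, there is a distribution on examples with the following properties.*

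*(i) Every sequence from its support is an $(m,\epsilon,h)$-stream.*

*(ii) Every $\mathbf w^*$ with zero hinge loss on its support has $\|\mathbf w^*\|^2\ge m^\kappa$.*

*(iii) On independent draws, PA has expected hinge loss at least $1/2$ in every round $t\le m^\kappa$.*

Proof in Appendix A.6.

To bound all efficient learners we need a hardness assumption. A *random noisy $k$-LIN equation* for a secret $s\in\mathbb Z_q^N$ has $k$ distinct uniform indices $u_i$ and independent uniform nonzero coefficients $a_i$. Its right-hand side is $\sum_ia_is(u_i)$, replaced with probability $\eta$ by a uniform element.

**Assumption 1** (Random noisy $k$-LIN)**.** *Fix any prime $q$ and constants $k\ge3$, $\eta\in(0,1)$ and $\beta<k/2$. Consider $\lfloor N^\beta\rfloor$ independent equations for a uniform secret. No randomized polynomial-time algorithm distinguishes them from equations with uniform right-hand sides with advantage at least $1/2$ for all large $N$.*

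Assumptions of this form go back to [9, 1]. Low-degree evidence for general $q$ is given in [3], and [2] surveys the algorithms for $q=2$. The recent refutations [5, 19] concern different conjectures, which assert hardness on every good expander.

**Theorem 4** (Lower bound for efficient learners)**.** *Let $h\le1/2$ and $0<\kappa<h/\epsilon$. Under Assumption 1, no polynomial-time learner, even a randomized one, makes at most $m^{\kappa/2}$ expected mistakes on every $(m,\epsilon,h)$-stream for all large $m$. This holds already for instances of length $O(\log^3m)$.*

Proof in Appendix A.7.

**Corollary 1** (No polynomial margin bound)**.** *Under Assumption 1, no polynomial-time learner has a mistake bound that is a fixed polynomial in $m$, $1/\epsilon$ and the instance length on all streams satisfying the margin condition. This includes practical MDL-PA with any polynomial-time compressor, update rule and eviction policy.*

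*Proof.* Take $h=1/2$ and a constant $\epsilon$ for which $1/(4\epsilon)$ exceeds the degree of the polynomial. □

The same proofs give four variants.

*Higher entropy.* For $h>1/2$, both lower bounds hold with $1/2$ in place of $h$. Under Assumption 1, the polynomial-time exponent for unrestricted strings thus lies between $1/(4\epsilon)$ and $1/(2\epsilon)+1/2$.

*Binary equations.* Assuming only the case $q=2$ (noisy $k$-XOR) forces $\theta<1/2$. Theorem 4 then gives exponent $h/(4\epsilon)$, which suffices for Corollary 1.

*Self-references.* Both lower bounds remain valid if phrases may also be copied from earlier in the instance, as in LZ77. This does not change the phrase counts in Lemma 3.

*Compressed instances.* Very large $k$ makes phrases shorter than pointers, but hardness does not rely on this. Fix $h<1/2$ and $\theta<1-1/q$. For small $\epsilon$, the choice $\kappa=\theta(h/\epsilon-4)$ is admissible with some $k\in(\kappa,\kappa+q]$. The proofs then give exponents $\kappa$ and $\kappa/2$, while (5) below gives $L_{D^\pm}(x)\le(2h+O(\epsilon))|x|<|x|$.

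## 6 Conclusion

A Lempel-Ziv margin yields mistake bounds independent of the number and length of the instances. For efficient learners, however, the inverse margin enters the exponent. When $h\le1/2$, that exponent is exactly $h/\epsilon$ for the loss of Euclidean PA. Under random noisy $k$-LIN, it lies in $[h/(2\epsilon),\,h/(2\epsilon)+1/2]$ for the mistakes of the best polynomial-time learner. Under that assumption, a substantially stronger theory for dictionary MDL-PA must use more about the data than separability and low entropy.

## A Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

Parses can be concatenated, and both pieces of a cut phrase are phrases. Hence
$$z_D(v'v'')\le z_D(v')+z_D(v'')\le z_D(v'v'')+1. \tag{3}$$

*Proof of Lemma 1.* Let $n=|x|$. If $n<b$, then $B=1$ and $yF(x)$ is a positive integer. Otherwise $B\le2n/b$. Apply (3) at the $B-1\le n/b$ cuts and use $b\ge\lambda/\epsilon+2$:
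$$y\sum_jF(v_j)\ge yF(x)-(B-1)\ge\frac n{b-2}-\frac nb\ge\frac{2n}{b^2}\ge\frac Bb.\qquad\square$$

*Proof of Theorem 1.* Set $\mathbf w^*_v=bF(v)$ for blocks $v$ occurring in the stream, and $\mathbf w^*_v=0$ otherwise. There are at most $2\sigma^{hb}$ such blocks and $|F(v)|\le b$, so $\|\mathbf w^*\|^2\le2b^4\sigma^{hb}$. The unscaled count vector has norm at most $B$. Lemma 1 therefore gives $y\langle\mathbf w^*,\phi(x)\rangle\ge1$, and (1) applies. □

### A.2 Proof of Lemma 2

*Proof.* Fix one dictionary $D$. Let $\mathcal E$ be the set of pairs $(\alpha,\beta)$ of nonempty strings, each of length at most $b/2$, such that $\alpha\beta$ occurs in $D$. Then $|\mathcal E|\le m(b/2)^2\le\Gamma^4$.

Let $\alpha(v')$ be the shortest last phrase among optimal parses of $v'$. Let $\beta(v'')$ be the shortest first phrase among optimal parses of $v''$. For an empty half, take the empty string. We claim that
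$$z_D(v'v'')=z_D(v')+z_D(v'')-\mathbf 1\big[(\alpha(v'),\beta(v''))\in\mathcal E\big]. \tag{4}$$
By (3), at most one phrase can be saved. If the pair lies in $\mathcal E$, merging the two phrases saves one. Conversely, a parse that saves one has a phrase crossing the middle, and cutting that phrase gives optimal parses of both halves. The crossing phrase has length at least two, so it occurs in $D$, and it contains $\alpha(v')\beta(v'')$. This proves (4).

Call $\alpha$ *heavy* if it is the first entry of more than $\Gamma^2$ pairs of $\mathcal E$. At most $\Gamma^2$ strings are heavy. With $e_\alpha,e_\beta$ denoting standard basis vectors, define
$$p_\alpha=\begin{cases}\big(\Gamma^{1/2}e_\alpha,\ 0\big)&\alpha\text{ heavy},\\[2pt] \big(0,\ \Gamma^{-1/2}\sum_{\beta:(\alpha,\beta)\in\mathcal E}e_\beta\big)&\text{otherwise},\end{cases}\qquad p'_\beta=\Big(\Gamma^{-1/2}\!\!\sum_{\substack{\alpha\text{ heavy}\\(\alpha,\beta)\in\mathcal E}}\!\!e_\alpha,\ \ \Gamma^{1/2}e_\beta\Big).$$
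Then $\langle p_\alpha,p'_\beta\rangle=\mathbf 1[(\alpha,\beta)\in\mathcal E]$, and all squared norms are at most $2\Gamma$.

By (4), $F(v'v'')$ equals $F(v')+F(v'')$, plus the indicator for $D^+$, minus the indicator for $D^-$. The first part is the inner product of $(F(v')/\sqrt b,\sqrt b)$ and $(\sqrt b,F(v'')/\sqrt b)$. These vectors have squared norm at most $5b/4\le2\Gamma$.

Concatenating the three factorizations, with one sign change, gives vectors of squared norm at most $6\Gamma$ whose inner products are $F(v'v'')$. Give unused indices the zero vector, and let $R$ be the Gram matrix divided by $6\Gamma$. □

### A.3 Proof of Theorem 2

*Proof.* Write $W=e^S$ and
$$\Phi(S)=\operatorname{tr}(R\ln R-RS-R+e^S).$$
This matrix relative entropy is nonnegative by Klein's inequality. Since $\operatorname{tr}R\le2d$, we have $\Phi(0)\le2d(1+\ln2d)$.

Let $Y$ be symmetric with operator norm at most $1$. The Golden-Thompson inequality $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$ and the bound $e^Y\preceq I+Y+Y^2$ give
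$$\Phi(S+Y)-\Phi(S)\le\operatorname{tr}((W-R)Y)+\operatorname{tr}(WY^2).$$

At a shrink step, $Y=-E_{ii}/4$ and $W_{ii}\ge7/4$. The change in $\Phi$ is at most $1/4-3W_{ii}/16\le-5/64$.

At a mistake, $Y=(\gamma/3)yX$ and every diagonal entry of $W$ is at most $9/4$. Since $\operatorname{tr}(WX)$ is an average of entries of $W$, the mistake implies $y\operatorname{tr}(WX)\le\gamma/4$. Also $y\operatorname{tr}(RX)\ge\gamma$. By convexity of the matrix square,
$$X^2\preceq\frac1{4B}\sum_j\big(E_{v_j'v_j'}+E_{v_j''v_j''}\big),$$
so $\operatorname{tr}(WX^2)\le9/8$. The change in $\Phi$ is at most $-\gamma^2/4+\gamma^2/8=-\gamma^2/8$.

There are thus at most $8\Phi(0)/\gamma^2=O(b^4\sqrt m\,d\ln d)$ mistakes, which is the stated bound. There are $O(\Phi(0))$ shrink steps in total. Hence $S$ is always a rational matrix of polynomial norm and bit length, and polynomially many Taylor terms give $e^S$ to the required accuracy. □

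### A.4 Proof of Lemma 3

*Proof.* **Encoding.** The string is a sequence of *cards*. Each word $\omega_{ji}$ gives a *cell* consisting, in order, of

1. a *data card* carrying $\omega_{ji}$;
2. $q-1$ *counters*;
3. a second data card carrying $\omega_{ji}$;
4. $q$ *spacers*.

The $k$ cells of each row are followed by one *wall* card.

Let $p=\lceil\sqrt\lambda\rceil$. Every card begins with the header $1\,0^{p+1}\,1$. Its body is its serial number and then, for a data card, its word, both written in base $\sigma$ at the smallest common width for that field. We insert a $1$ after every $p$ symbols of the body and at its end. The header therefore occurs only at the starts of cards, and $0^{p+2}$ never occurs.

A data card has length $(\kappa/k+o(1))\lambda$, and other cards have length $o(\lambda)$. By (2) and $h\le1/2$, we have $2\kappa<\theta/\epsilon$. We may thus extend the last spacer with ones so that each cell has length exactly $C=\lceil\theta\lambda/(\epsilon k)\rceil$. This gives $n=(\theta+o(1))r\lambda/\epsilon=O(\log^3m)$. Card positions do not depend on $\boldsymbol\omega$.

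**Entropy.** A substring of length at most $\ell$ meets at most $\ell/C+2$ cells. The encodings therefore have at most $(n+1)^2|\mathcal V|^{\ell/C+2}$ such substrings. For $\ell\ge\lambda/(2\epsilon)$, the base-$\sigma$ logarithm of this number is at most
$$\Big(\frac{\kappa\epsilon}\theta+\frac{4\kappa\epsilon}k+o(1)\Big)\ell\le h\ell$$
by (2). This proves (i).

**Marks.** Fix the tables. Mark every spacer, and mark the first $g_{ji}(\omega_{ji})$ counters of cell $(j,i)$. Marks are not written in the string. A *run* of consecutive cards is *forbidden* if it contains a wall or at least $q$ marked cards, and is *allowed* otherwise.

Whether a run is allowed depends only on its position and the words on its own data cards. Indeed, a run made only of counters has fewer than $q$ cards and is allowed. Any other run containing a counter also contains a data card of that counter's cell, and this card determines the mark.

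**Dictionary.** For every $\boldsymbol\omega$ and every allowed run in $x(\boldsymbol\omega)$, including the empty run at each card boundary, form an *entry*. It consists of the preceding card without its first symbol, the run itself, and the following card without its last symbol. Missing neighbors are omitted.

An entry meets the data cards of at most one cell, since otherwise its run would contain $q$ spacers. So there are at most $(n+1)^2|\mathcal V|$ distinct entries. Concatenate them, each followed by $0^{p+2}$. The result has length at most $m^{\kappa/k+o(1)}\le m$. Pad it with zeros to obtain $D\in\Sigma^m$.

*Claim. A piece of $x(\boldsymbol\omega)$ occurs in $D$ if and only if the run of cards that it wholly contains is allowed.*

If this run is nonempty and allowed, the piece lies in its entry. If the piece contains no whole card, it lies in the entry of an empty run.

Conversely, suppose that the string spelled by a nonempty run occurs in $D$. It begins and ends with $1$ and avoids $0^{p+2}$. The occurrence therefore lies within one entry, cut from some $x(\boldsymbol\omega')$. Headers and serial numbers force it to consist of the same cards, carrying the same words. These cards lie wholly in the entry, so they belong to its allowed run. They are thus allowed in $x(\boldsymbol\omega')$, and hence in $x(\boldsymbol\omega)$. The claim follows.

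**Phrase count.** By the claim, a partition of $x(\boldsymbol\omega)$ is a parse exactly when no piece contains a forbidden run. Row $j$ has $kq+G_j$ marked cards. Select its wall and every $q$-th marked card, which is $1+k+\lfloor G_j/q\rfloor$ cards.

Every forbidden run contains a selected card, so one cut inside each selected card gives a parse. In the other direction, the walls and the runs spanned by successive sets of $q$ marked cards in each row are disjoint forbidden runs. There is one for each selected card, and each needs an interior cut. Therefore
$$z_D(x(\boldsymbol\omega))=1+\sum_{j=1}^r\big(1+k+\lfloor G_j/q\rfloor\big)\le 1+r(2k+1). \tag{5}$$
A piece containing a whole card occurs only once in $x(\boldsymbol\omega)$, so (5) also holds when self-references are permitted.

Let $D^-$ be this dictionary, and build $D^+$ from the tables $q-1-g_{ji}$. Its row sums are $k(q-1)-G_j=Kq-1-G_j$, and
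$$\lfloor(Kq-1-G_j)/q\rfloor=K-1-\lfloor G_j/q\rfloor.$$
Subtracting the two instances of (5) proves (ii). □

### A.5 Proof of Lemma 4

*Proof.* Let $f_j=2\lfloor G_j/q\rfloor-K+1$, so $|f_j|\le k$. Uniformity gives $\mathbb EG_j=(Kq-1)/2$. Hence
$$\mathbb Ef_j=\mathbb E\Big[1-\frac{1+2(G_j\bmod q)}q\Big].$$
The bracket lies in $[-1,1]$ and equals $y(1-1/q)$ when $G_j\equiv\tau_y$. Thus $y\,\mathbb Ef_j\ge1-1/q-2\eta>\theta$.

The margin condition asks that $y\sum_jf_j\ge\epsilon n/\lambda=(\theta+o(1))r$. By Hoeffding's inequality it fails with probability $e^{-\Omega(r)}$. This is smaller than every fixed power of $1/m$. □

### A.6 Proof of Theorem 3

*Proof.* Use an admissible tuple whose first entry is some $\kappa'>\kappa$. Draw independent uniform functions $s_{ji}:[N]\to\mathbb Z_q$, and set
$$g_{ji}(u,a,c)=(a\,s_{ji}(u)+c)\bmod q. \tag{6}$$

To draw an example, choose $y$ uniformly and then draw the rows independently. Row $j$ has words $(u_i,1,c_i)$, where $u\in[N]^k$ is uniform and $c\in\mathbb Z_q^k$ is uniform subject to $G_j\equiv\tau_y$. For every choice of secrets, Lemma 4 applies with $\eta=0$.

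Let $\mu_j$ be the mean of $\phi(x)$ when the first $j$ rows use the residue $\tau_{+1}$ and the others use $\tau_{-1}$. Then $\mathbb E[y\phi(x)]=(\mu_r-\mu_0)/2$.

Fix $j$ and condition on the secrets of the other rows. Those rows have the same law in $\mu_j$ and $\mu_{j-1}$. Let $A_u(\xi)$ be the mean of $\phi(x)$ under that law when row $j$ has indices $u$ and uniform shifts with sum $\xi$. Put
$$\psi_u(\xi)=A_u(\tau_{+1}-\xi)-A_u(\tau_{-1}-\xi),\qquad\xi_u=\sum_is_{ji}(u_i).$$
Then
$$\mu_j-\mu_{j-1}=N^{-k}\sum_u\psi_u(\xi_u).$$

Each function $\psi_u$ is independent of the secrets of row $j$, has norm at most $2$, and sums to zero over $\mathbb Z_q$. The variables $\xi_u$ are uniform and pairwise independent. Cross terms therefore vanish, and $\mathbb E_s\|\mu_j-\mu_{j-1}\|^2\le4N^{-k}$. Summing norms over $j$ shows that some choice of secrets has $\|\mathbb E[y\phi(x)]\|\le rN^{-k/2}$.

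Fix that choice and condition the distribution on the margin event. Together with Lemma 3(i), this gives (i). The conditioning moves the mean by $e^{-\Omega(r)}$, so for large $m$,
$$\|\mathbb E[y\phi(x)]\|\le m^{-\kappa'/2+o(1)}\le\tfrac12m^{-\kappa/2}.$$
Averaging $y\langle\mathbf w^*,\phi(x)\rangle\ge1$ now gives (ii).

For (iii), a PA update changes $\|\mathbf w_t\|^2$ by $2H_t(1-H_t)+H_t^2\le1$, so $\|\mathbf w_t\|\le\sqrt t$. The current example is independent of $\mathbf w_t$. Hence, for $t\le m^\kappa$,
$$\mathbb EH_t\ge1-\tfrac12\sqrt t\,m^{-\kappa/2}\ge\tfrac12.\qquad\square$$

### A.7 Proof of Theorem 4

*Proof.* Suppose such a learner exists. We clock it, using a default prediction if it exceeds its time bound. Take an admissible tuple $(\kappa',\theta,q,k)$ with $\kappa'>\kappa$, and take $\eta>0$ with $1-1/q-2\eta>\theta$.

Given equations in $N$ variables, set $m=\lceil N^{k/\kappa'}\rceil$. Since $\kappa'<k$, we have $\lfloor m^{\kappa'/k}\rfloor=N$. We build $T=\lceil100m^{\kappa/2}\rceil$ examples, using a fresh equation for every row. This takes
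$$rT=N^{k\kappa/(2\kappa')+o(1)}\le N^\beta$$
equations, for some constant $\beta<k/2$.

For each example choose a uniform label $y$. From an equation with indices $u_i$, coefficients $a_i$ and right-hand side $\xi$, draw $c\in\mathbb Z_q^k$ uniformly subject to $\sum_ic_i=\tau_y-\xi$. The row consists of the words $(u_i,a_i,c_i)$. Encode the examples by Lemma 3 and run the learner. Accept if it makes at most $T/4$ mistakes. This takes polynomial time and never uses the secret or the dictionaries.

Suppose the equations have secret $s$. Use the tables (6) with every $s_{ji}=s$. Each table value is uniform, and $G_j\equiv\tau_y$ whenever the equation for that row is uncorrupted. By Lemmas 3 and 4 and a union bound, the examples form an $(m,\epsilon,h)$-stream with probability $1-o(1)$. By Markov's inequality we accept with probability at least $0.96-o(1)$.

Suppose instead that the right-hand sides are uniform. Then each $c$ is uniform on $\mathbb Z_q^k$, independently of the indices, coefficients and label. The labels are thus fair coins independent of all instances. The number of mistakes is binomial with parameters $T$ and $1/2$, and we accept with probability $o(1)$. This contradicts Assumption 1. □

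## B Limitations

First, our code length charges the same amount for every phrase. Production compressors also use literal runs and entropy coding, which we do not model. The upper bounds are proved only for phrases copied from the dictionary.

Second, the results concern two classes, separable streams and worst-case behavior as $m\to\infty$. The hard strings are synthetic and do not conflict with the experiments of [12]. Our learners maintain weights and do not output dictionaries.

Third, Theorem 4 is conditional. Theorem 3 is unconditional, but it bounds hinge loss and comparator norm, not mistakes.

Finally, an additive gap of $1/2$ remains in the polynomial-time exponent. For $h>1/2$, the leading terms of our upper and lower bounds also differ by a factor of $2h$.
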